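# The Regret of Greedy Bayesian Clustering for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that clusters states with similar dynamics can learn from less data, but drawing a clustering from the posterior is expensive. TCRL-Relaxed [Mandel *et al.*, 2016] instead makes one greedy pass of randomized pairwise merge tests. It performs well in simulation, yet no regret bound is known for it. We determine its Bayesian regret exponent, which turns out to be a graph invariant. Join two true clusters by an edge for every test that must be refused to keep them apart, and let $\rho$ be the fractional arboricity of this multigraph. The regret is $\tilde O(\sqrt T)$ if $\rho\le2$ and $\tilde O(T^{1-1/\rho})$ otherwise, and the latter exponent cannot be improved for any shape of state space. Thus a square-root guarantee holds exactly when the multigraph is a union of two forests. With $S$ states the worst exponent is $1-\Theta(1/S^2)$, even with binary outcomes and with dynamics drawn from the algorithm's own prior. Finally, we show that a greedy sampler which places each state by a single choice has regret $\tilde O(\sqrt T)$ under every clustering prior.

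## 1 Introduction

A central problem in reinforcement learning is how to share experience between states without suppressing the exploration that would reveal their differences. Posterior sampling [Thompson, 1933; Strens, 2000] with a prior over clusterings addresses both needs, and its Bayesian regret after $T$ steps is $\tilde O(\sqrt T)$ [Osband *et al.*, 2013]. However, this guarantee assumes exact samples, which are costly when the prior allows many clusterings.

Mandel *et al.* [2016] offer two ways around the cost. TCRL-Theoretic restricts the prior until exact sampling is easy. TCRL-Relaxed keeps a rich family of clusterings and builds one greedily, deciding each merge by a coin whose odds are a Bayes factor. It is the stronger of the two in their experiments, but its only guarantee is asymptotic convergence.

We ask what this greedy pass costs in regret. One might expect a constant factor, since every test is a correct Bayesian comparison and the number of tests does not grow with $T$. We show that it changes the exponent of $T$. The reason is that TCRL-Relaxed asks the same question many times. Two clusters are compared again as later states arrive, and they stay apart only if every comparison goes their way.

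Our main result (Theorem 4.2) computes the exponent from the pattern of these comparisons. On a chain of $S\ge3$ states, under the algorithm's own prior, the worst-case exponent is $1-1/(S-1)$, so four states suffice to lose the square-root rate. Under the usual independent prior, where no states share dynamics, it is $1-2/S$ for $S\ge4$. We then give a greedy sampler that avoids the loss. Throughout, the size of the problem is fixed and we study the dependence on $T$.

## 2 Setting and Background

We use the relative outcome model [Leffler *et al.*, 2007; Mandel *et al.*, 2016]. There are states $1,\dots,S$, a finite action set $\mathcal A$, and outcomes $1,\dots,k$, where $k\ge2$. We write $d=k-1$. An *environment* specifies these sets, an episode length $\tau$, and known functions giving a bounded reward and a next state for each triple $(s,a,o)$. Episodes start in state 1. The agent does not know the outcome distributions $\theta_{s,a}$, which lie in the probability simplex $\Delta$. We write $V^\pi(\theta)$ for the expected reward of policy $\pi$ in one episode. Planning is exact, with ties broken by a fixed rule.

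**Clustering priors** Let $\mu$ be the uniform distribution on $\Delta$. A *clustering prior* is given by a distribution $\nu$ on partitions of the states. Each action independently draws a partition from $\nu$, and each *block* of that partition independently draws from $\mu$ the outcome distribution shared by its states. The *independent prior* puts all its mass on the partition into singletons. After $m$ episodes, or $T=\tau m\ge 3$ steps, the Bayesian regret is
$$\mathrm{BR}(T)=\mathbb E\sum_{t=1}^m\big(V^{\pi^*}(\theta)-V^{\pi_t}(\theta)\big),$$
where $\pi^*$ is optimal for $\theta$ and $\pi_t$ is the policy of episode $t$. The history before that episode is $H_t$.

**Bayes factors** For a vector $c$ of outcome counts, let $|c|=\sum_oc_o$ and $x^c=\prod_ox_o^{c_o}$. The marginal likelihood and the Bayes factor for merging are
$$M(c)=\int x^c\,d\mu(x)=\frac{d!\prod_oc_o!}{(|c|+d)!},\qquad B(c,c')=\frac{M(c+c')}{M(c)M(c')}.$$
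For a fixed action, $c_U$ denotes the pooled counts of a set $U$ of states.

**TCRL-Relaxed** The algorithm searches the possible transitions breadth-first from state 1. We assume that this reaches every state, and regard the order in which successors are listed as part of the environment. Label the states in order of discovery. Call $s$ an *ancestor* of $s'$, written $s\prec s'$, if possible transitions lead from $s$ to $s'$ through increasing labels. We call this relation the *DAG*. It is a strict partial order in which $1\prec s$ for all $s>1$, and $s\prec s'$ implies $s<s'$. Section 4.3 shows that every such order occurs.

Before each episode, and independently for each action, the states take turns in increasing order. State $s$ starts a new *group* and lists the existing groups that contain one of its ancestors. It tests its current group $U$ against each listed group $V$, in any fixed order. A test merges the two with probability $B/(1+B)$, where $B=B(c_U,c_V)$, and is otherwise *refused*. Finally, each group draws a parameter from the Dirichlet posterior of its pooled counts. The agent plays an optimal policy for the resulting sample $\tilde\theta_t$.

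With no data, every test is a fair coin. We call the resulting distribution on partitions the algorithm's *own prior*.

**Notation** The symbols $\lesssim$, $\asymp$ and $O$ hide constants depending on $S$, $|\mathcal A|$, $k$, $\tau$ and the reward range, but not on $T$, $\theta$ or the data. The symbol $\tilde O$ also hides a power of $\log T$ depending on the same quantities.

## 3 Related Work

**Bayesian clustering of dynamics** The closest work is that of Mandel *et al.* [2016], who introduce TCRL-Relaxed and give a convergence theorem without a rate. We know of no later regret bound for it, upper or lower. BOSS [Asmuth *et al.*, 2009] uses a Chinese restaurant process prior, with guarantees that assume exact samples.

**Approximate posterior sampling** Analyses of ensemble sampling [Lu and Van Roy, 2017] and Langevin sampling [Mazumdar *et al.*, 2020] control the approximation through an accuracy parameter, which TCRL-Relaxed does not have. Phan *et al.* [2019] construct approximations that are close to the posterior in $\alpha$-divergence but have linear Bayesian regret. These are designed to fail, and do not determine the rate of a given sampler. We obtain matching exponents, strictly between $1/2$ and $1$, for a sampler proposed for practical use.

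**Failures of exact sampling** Exact Thompson sampling can have polynomial frequentist regret on a fixed instance [Honda and Takemura, 2014], and nearly linear minimax regret in semi-bandits [Zhang and Combes, 2021]. We borrow from the latter the use of extreme parameters, which prevent one component of a sample from compensating for another. However, those failures disappear on averaging over the prior, whereas ours is a bound on that average. Our upper bound divides by the probability of a useful sample, an idea from Agrawal and Goyal [2013] and Abeille and Lazaric [2017]. The resulting form $\sqrt{T/q}$ also appears in work on prior sensitivity [Liu and Li, 2016].

**Sequential allocation** Assigning items to clusters one at a time is a standard proposal for importance sampling [Liu, 1996; MacEachern *et al.*, 1999] and a basis for greedy inference [Wang and Dunson, 2011]. The sampler in Section 4.4 is of this type. Our contribution there is its regret bound.

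## 4 The Regret of TCRL-Relaxed

Fix a partition $C$. A run of the clustering procedure is *pure* if it never merges groups from different blocks of $C$. The *faithful* run merges two tested groups exactly when they lie in the same block. We call $C$ *reachable* if the faithful run ends with $C$.

**Lemma 4.1.** *After each turn, the groups of a pure run refine those of the faithful run. Between any two distinct blocks, a pure run makes at least as many tests as the faithful run.*

*Proof.* Suppose the refinement holds before the turn of $s$. Any group that $s$ absorbs in the pure run lies in the block of $s$ and contains an ancestor of $s$. The faithful group containing it has both properties, so it is absorbed too. Hence the refinement persists. Also, each faithful group listed by $s$ contains a pure group listed by $s$, and these pure groups are distinct. This gives the second claim. □

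A run ending with $C$ is pure, so the reachable partitions are exactly the support of the algorithm's own prior. The partition into singletons is always reachable.

The *refusal graph* $\Gamma(C)$ is the multigraph whose vertices are the blocks of $C$, with one edge for each test refused in the faithful run. It depends only on $C$ and the DAG. Let $g(W)$ be the number of edges inside a set $W$ of blocks. The *fractional arboricity* is
$$\rho(C)=\max_{|W|\ge2}\frac{g(W)}{|W|-1},$$
with $\rho(C)=0$ if there is one block. Let $\rho(\nu)$ be its maximum over the support of $\nu$. We use the theorem of Nash-Williams [1964]: the edges of a loopless multigraph can be partitioned into $n$ forests if and only if $g(W)\le n(|W|-1)$ for every nonempty vertex set $W$.

Define the *regret exponent* of a DAG and a prior as the supremum of $\limsup_T\log \mathrm{BR}(T)/\log T$ over all environments with that DAG.

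**Theorem 4.2.** *Fix any DAG and any clustering prior $\nu$ supported on reachable partitions. If $\rho(\nu)\ge2$, the regret exponent of TCRL-Relaxed is exactly*
$$1-1/\rho(\nu).$$
*The regret is $\tilde O(\sqrt T)$ in every environment with this DAG if and only if, for every $C$ in the support of $\nu$, the graph $\Gamma(C)$ is a union of two forests.*

This follows from Theorems 4.8 and 4.9 below. For intuition, suppose that the blocks in $W$ have parameters within $N^{-1/2}$ of each other. This has prior probability about $N^{-d(|W|-1)/2}$. After $N$ observations per state, each test between these blocks favors merging by odds of about $N^{d/2}$, as in the paradox of Lindley [1957]. Refusing them all takes about $T=N^{dg(W)/2}$ attempts. So with probability about $T^{-(|W|-1)/g(W)}$, the agent goes most of its life without drawing the true clustering.

### 4.1 Preliminaries: Comparing two groups

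Let $\Lambda(c)=\max_{x\in\Delta}x^c$, and define
$$I(c,x)=\log\frac{\Lambda(c)}{x^c},\qquad D(c,c')=\log\frac{\Lambda(c)\Lambda(c')}{\Lambda(c+c')},\qquad \omega(c)=\frac{\prod_o\sqrt{c_o+1}}{(|c|+1)^{d+1/2}}.$$
Both $I$ and $D$ are nonnegative. We also use $\omega$ for nonnegative real vectors. Let $h(x,y)=\|\sqrt x-\sqrt y\|_2$ be the Hellinger distance, so that $\|x-y\|_1\le2h(x,y)$. If $c\ne0$ and $p=c/|c|$, then
$$I(c,x)=|c|\,\mathrm{KL}(p\|x)\ge|c|\,h(p,x)^2.\tag{1}$$
The definitions give $I(c,x)+I(c',x)=I(c+c',x)+D(c,c')$. Therefore, if a group $U$ is built from singletons by merges,
$$\sum_{s\in U}I(c_s,x)=I(c_U,x)+\sum_{\text{merges forming }U}D.\tag{2}$$

**Lemma 4.3.** *If $|c|,|c'|\le T$, then $M(c)\asymp\Lambda(c)\omega(c)$ and $T^{-d}\lesssim\omega(c)\le1$. Moreover:*

*(a) $B(c,c')\gtrsim e^{-D(c,c')}/\omega(c)$ whenever $|c|\le|c'|$;*

*(b) $B(c,c')\lesssim1/\omega(c)$;*

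*(c) $B(c,c')\lesssim T^{2d}e^{-D(c,c')}$.*

To handle adaptive data collection, we give each pair $(s,a)$ a tape of independent outcomes from $\theta_{s,a}$, read in order on successive visits. Let $c_{s,a}(j)$ count its first $j$ entries, and set
$$Z=\sum_{s,a}\max_{j\le T}I(c_{s,a}(j),\theta_{s,a}).$$

**Lemma 4.4.** *Uniformly in $\theta$, we have $\mathbb E[e^{Z/2}\mid\theta]=\tilde O(1)$.*

Both lemmas are proved in Section 8.

Call an agent *cautious* if it builds each partition from singletons in a bounded number of steps, where each step merges at most one pair of groups and merges any given pair $U,V$ with probability $\lesssim B(c_U,c_V)$. It then draws parameters and plans as in Section 2. TCRL-Relaxed is cautious.

Let $\ell$ be a sufficiently large constant multiple of $\log T$. Using the counts before episode $t$, define
$$\Theta_t=\{x: I(c_{s,a},x_{s,a})\le\ell\text{ for all }s,a\}.$$

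**Lemma 4.5.** *For a cautious agent, conditional on any $\theta$, with probability $1-O(1/T)$ we have $Z\le\ell$ and $\theta,\tilde\theta_t\in\Theta_t$ for all $t\le m$.*

*Proof.* Lemma 4.4 and Markov's inequality give $Z\le\ell$, which implies $\theta\in\Theta_t$. Now fix an episode and its history. By Lemma 4.3(c), the probability of any merge with $D>(2d+2)\log T$ is $O(T^{-2})$. The parameter of a final group $U$ has density $x^{c_U}/M(c_U)\lesssim T^de^{-I(c_U,x)}$ with respect to $\mu$. It therefore has $I(c_U,x)>(d+2)\log T$ with probability $O(T^{-2})$. Outside these events, (2) gives $\tilde\theta_t\in\Theta_t$. A union bound over episodes finishes the proof. □

### 4.2 Upper bound

In this subsection we condition on the true partitions $(C_a)_{a\in\mathcal A}$, so that the block parameters $\theta_{u,a}$ are independent with law $\mu$. Let $q_t$ be the probability, given $H_t$, that the agent draws all of these partitions in episode $t$. Let $Q=\max_{t\le m}1/q_t$.

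On the event that it draws the true partitions, the agent takes an exact posterior sample. The next lemma turns this into a regret bound.

**Lemma 4.6.** *A cautious agent has conditional Bayesian regret $\tilde O\big(\mathbb E\min\{T,\sqrt{TQ}\}\big)$.*

*Proof.* Define the width $b_t(\pi)=\sup_{x,y\in\Theta_t}|V^\pi(x)-V^\pi(y)|$, which is bounded and determined by $H_t$. Since $\pi_t$ is optimal for $\tilde\theta_t$, whenever $\theta,\tilde\theta_t\in\Theta_t$ we have
$$V^{\pi^*}(\theta)-V^{\pi_t}(\theta)\le b_t(\pi^*)+b_t(\pi_t).$$
Let $\sigma_t=\mathbb E[b_t(\pi_t)^2\mid H_t]$. Given $H_t$ and the event that the true partitions are drawn, $\tilde\theta_t$ has the conditional law of $\theta$. Hence $\sigma_t\ge q_t\,\mathbb E[b_t(\pi^*)^2\mid H_t]$. Lemma 4.5 and the Cauchy–Schwarz inequality now bound the regret by a constant times
$$1+\mathbb E\min\Big\{T,\sqrt{TQ\textstyle\sum_t\sigma_t}\Big\}.\tag{3}$$

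It remains to bound $\sum_t\sigma_t$. Let $n_t(s,a)$ count the visits to $(s,a)$ before episode $t$. Let $X_t\in[0,\tau]$ be the sum of $1/(n_t(s,a)+1)$ over the steps of that episode. The $j$th visit to a pair has $n_t\ge j-\tau$, so $\sum_tX_t\lesssim\log T$ on every history.

Telescoping the Bellman equations bounds $|V^\pi(x)-V^\pi(\theta)|$ by a constant times the expected sum of $\|x_{s,a}-\theta_{s,a}\|_1$ along an episode of $\pi$ under $\theta$. If $x,\theta\in\Theta_t$, then by (1) each term is $\lesssim\sqrt{\ell/(n_t(s,a)+1)}$. Also, $\pi_t$ is independent of $\theta$ given $H_t$. Thus on $\{\theta\in\Theta_t\}$,
$$\sigma_t\lesssim\ell\,\bar X_t,\qquad\text{where }\bar X_t=\mathbb E[X_t\mid H_t,\theta].$$
Since $e^{-z}\le1-z/2$ on $[0,1]$, iterated conditioning gives $\mathbb E\exp\big(\sum_t(\bar X_t/2-X_t)/\tau\big)\le1$. So $\sum_t\bar X_t\lesssim\log T$ with probability at least $1-1/T$. Consequently $\sum_t\sigma_t\lesssim\ell^2$ with probability $1-O(1/T)$, and (3) proves the lemma. □

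To control $Q$, we bound the Bayes factor between two blocks by a function of their parameters alone. This function can be large, but it is small on average.

**Lemma 4.7.** *There is a symmetric function $\Phi\ge1$ on $\Delta\times\Delta$, depending on $T$, such that $\sup_x\int\Phi(x,y)\,d\mu(y)=\tilde O(1)$ and*
$$1+B(c,c')\le\Phi(x,y)$$
*whenever $|c|,|c'|\le T$, $I(c,x)\le\ell$ and $I(c',y)\le\ell$.*

The proof is in Section 8.

**Theorem 4.8.** *If $\nu$ is supported on reachable partitions, then in every environment TCRL-Relaxed has*
$$\mathrm{BR}(T)=\tilde O\big(T^{1-\gamma}\big),\qquad\gamma=1/\max\{\rho(\nu),2\}.$$

*Proof.* Condition on the true partitions. They are reachable, so $q_t$ is at least the probability that every action makes its faithful run. Thus
$$1/q_t\le\prod_{\text{merges}}(1+1/B)\prod_{\text{refusals}}(1+B),$$
where the products range over the tests of these runs.

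By Lemma 4.3(a), each factor of the first product is $\lesssim e^D$. By (2), applied with the true parameters, these values of $D$ sum to at most $Z$. On $\{Z\le\ell\}$, equation (2) also gives $I(c_U,\theta_{u,a})\le\ell$ for every subset $U$ of a block $u$. So Lemma 4.7 applies to every refusal, in every episode. On this event,
$$Q\lesssim e^Z\prod_aY_a,\qquad Y_a=\prod_{uv\in\Gamma(C_a)}\Phi(\theta_{u,a},\theta_{v,a}).\tag{4}$$

We claim that $\mathbb EY_a^\gamma=\tilde O(1)$. For a forest $F$, integrating out one leaf at a time gives $\mathbb E\prod_{uv\in F}\Phi=\tilde O(1)$. Write $\gamma=j/n$ with $j,n$ positive integers, and replace each edge of $\Gamma(C_a)$ by $j$ parallel copies. Since $j\,g(W)\le n(|W|-1)$ for all nonempty $W$, the copies can be partitioned into forests $F_1,\dots,F_n$. Hölder's inequality gives
$$\mathbb EY_a^\gamma=\mathbb E\prod_{i=1}^n\Big(\prod_{uv\in F_i}\Phi\Big)^{1/n}\le\prod_{i=1}^n\Big(\mathbb E\prod_{uv\in F_i}\Phi\Big)^{1/n}=\tilde O(1).$$

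As $\gamma\le1/2$, we have $\min\{T,\sqrt{TQ}\}\le T^{1-\gamma}Q^\gamma$. The $Y_a$ are independent functions of $\theta$, and $\mathbb E[e^{\gamma Z}\mid\theta]=\tilde O(1)$ by Lemma 4.4. Hence (4) gives $\mathbb E[Q^\gamma\mathbf 1\{Z\le\ell\}]=\tilde O(1)$. The event $\{Z>\ell\}$ contributes $O(1)$ to $\mathbb E\min\{T,\sqrt{TQ}\}$. Apply Lemma 4.6 and average over the partitions. □

### 4.3 Lower bound

We now construct an environment in which the agent is very unlikely to explore unless its run is pure. The environment does not depend on $T$, and the prior need not be supported on reachable partitions.

**Theorem 4.9.** *Fix any DAG, a clustering prior $\nu$, and a partition $C$ with $K$ blocks such that $\nu(C)>0$ and $\rho(C)\ge2$. For every $k\ge K$ and $\delta>0$, there is an environment with this DAG, $k$ outcomes, $S+1$ actions and $\tau=S$ in which TCRL-Relaxed has*
$$\mathrm{BR}(T)\gtrsim T^{\,1-(1+\xi)/\rho(C)-\delta},\qquad\xi=\frac{2(K-1)^2+4}{k},$$
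*for all large $T$. Here constants may also depend on $\nu$ and $\delta$.*

Letting $k\to\infty$ and $\delta\to0$ matches Theorem 4.8 and proves Theorem 4.2.

*Proof.* Number the blocks $1,\dots,K$. Let $u(s)$ be the block of $s$, and let $J=K-1$. Choose $W$ attaining $\rho(C)$, and put
$$w=|W|,\qquad g=g(W),\qquad\beta=(d+J)g/2\ge2.$$
Fix $\eta\in(0,1/2]$ with $\eta(K+3)\le\delta$, and let $\kappa=\eta/d$.

**The environment.** Transitions do not depend on outcomes. The actions are as follows.

- *Wait* keeps the current state. In state 1 it costs $\kappa/\tau$ on outcome 1 and nothing otherwise. In other states it costs 2.
- *Go* moves from 1 to $S$, and from $s$ to $s-1$ for $s\ge2$. It charges a deposit of 1 in state 1 and pays a refund of 1 in state 2. In addition, it costs 1 if $u(s)\le J$ and the outcome is $u(s)$.
- *Jump to $j$*, for $2\le j\le S$, moves from $s$ to $j$ if $s\prec j$ and otherwise keeps the state. It costs 2.

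List successors in increasing order. Every other state is a successor of state 1, so the search preserves the labels. The transitions that increase the label are exactly the pairs $s\prec j$. Hence the DAG is the given one.

Say the agent *idles* if it waits $\tau$ times, and *tours* if it goes $\tau$ times. Under a parameter $x$, these have values
$$-\kappa\,x_{1,\mathrm{wait}}(1)>-1\qquad\text{and}\qquad-f(x),\quad\text{where }f(x)=\sum_{s:\,u(s)\le J}x_{s,\mathrm{go}}(u(s)).$$
Every other action sequence has value at most $-1$. Indeed, it makes at least one excursion from state 1. An excursion earns at most one refund, and it loses at least 1 unless it consists of $S$ go steps. So the agent always idles or tours. Writing $\tilde\phi$ for its sample of $\phi=\theta_{1,\mathrm{wait}}(1)$, it tours only if $f(\tilde\theta_t)\le\kappa\tilde\phi$.

**The parameters.** Let $N$ be a large integer, chosen below, and let $L=\lceil N^{1+\eta}\rceil$. Let $\mathcal E$ be the event that go has partition $C$, with block parameters $\theta_u$, and that:

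1. $\phi\in[1/L,2/L]$.
2. For every block $u$ and $o\le J$, we have $\theta_u(o)\in[1/N,2/N]$ if $o\ne u$, and $\theta_u(o)\le\kappa/(2SL)$ if $o=u$.
3. For every block $u$ and $J<o\le d$, we have $\theta_u(o)\in[1/(2k),1/k]$. For these $o$ and all $u,v\in W$, also $|\theta_u(o)-\theta_v(o)|\le N^{-1/2}$.

For large $N$, the last coordinate $\theta_u(k)$ is then at least $1/k$, and it varies by $O(N^{-1/2})$ over $W$. Since $\mu$ has constant density in the first $d$ coordinates,
$$\Pr(\mathcal E)\gtrsim L^{-K}N^{-J^2}N^{-(d-J)(w-1)/2}.\tag{5}$$
On $\mathcal E$ we have $f(\theta)\le\kappa/(2L)$, so every idle episode has regret at least $\kappa/(2L)$.

**The data.** Fix $\theta$ in $\mathcal E$. Let $r=\lceil2\beta/\eta\rceil$, and let $\bar\theta$ be the average of $\theta_u$ over $u\in W$. Let $\mathcal D$ be the following event on the tapes, where $A$ is a large constant.

1. Outcome 1 is absent from the first $\tau L$ entries of $(1,\mathrm{wait})$.
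2. In the first $N$ entries of each $(s,\mathrm{go})$, each outcome $o\le J$ appears exactly $r$ times if $o\ne u(s)$, and never if $o=u(s)$.
3. $\sum_{s:\,u(s)\in W}I(c_{s,\mathrm{go}}(N),\bar\theta)\le A$.

By the multinomial formula, the first two conditions hold together with probability bounded below independently of $N$ and $\theta$. Since $\mathrm{KL}\le\chi^2$, a term of the third sum has expectation at most
$$\sum_o\frac{\theta_u(o)+N(\theta_u(o)-\bar\theta(o))^2}{\bar\theta(o)}=O(1).$$
Here we used $\bar\theta(o)\in[1/(2N),2/N]$ for $o\le J$, and $\bar\theta(o)\ge1/(2k)$ otherwise. For large enough $A$, Markov's inequality gives $\Pr(\mathcal D\mid\theta)\gtrsim1$. In the next two steps we condition on tapes in $\mathcal D$.

**The first $L$ episodes.** Suppose that $t\le L$ and the agent has only idled so far. Whatever partitions it draws, $\tilde\phi$ has law $\mathrm{Beta}(1,\tau(t-1)+d)$, with mean at most $1/t$. Independently, the sampled go parameter of a state in block 1 has law $\mu$. Its first coordinate is at most $z$ with probability at most $dz$. So the agent tours with probability at most $d\kappa/t=\eta/t$. It therefore idles throughout the first $L$ episodes with probability at least
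$$\prod_{t\le L}(1-\eta/t)\gtrsim L^{-\eta}.\tag{6}$$

**After $N$ tours.** Let $\varepsilon=N^{-1-\eta/2}$. We claim that, for a constant $A'$ and any history with exactly $N$ tours,
$$\Pr\big(f(\tilde\theta_t)\le\varepsilon\big)\le A'N^{-\beta}.\tag{7}$$

First consider a pure run for go. By Lemma 4.1, it refuses at least $g$ tests between different blocks of $W$. In such a test, $D\le A$ by (2) and the third condition of $\mathcal D$. Both count vectors have totals in $[N,SN]$, and their first $J$ coordinates are at most $Sr$. Hence both have $\omega\lesssim N^{-(d+J)/2}$. By Lemma 4.3(a), the test is refused with probability $\lesssim N^{-(d+J)/2}$. The number of possible runs is bounded, so the pure runs have total probability $\lesssim N^{-\beta}$.

Otherwise, some final group contains states $s,s'$ with $u=u(s)<u(s')$. Then $u\le J$, and the group's count vector $c$ has $c_u\ge r$ because of the data from $s'$. The sampled probability of outcome $u$ at $s$ is a term of $f(\tilde\theta_t)$, and has law $\mathrm{Beta}(c_u+1,|c|-c_u+d)$. This is the law of the $(c_u+1)$th smallest of $|c|+d$ independent uniform variables. It is at most $\varepsilon$ with probability at most
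$$\big((SN+d)\varepsilon\big)^r\lesssim N^{-\eta r/2}\le N^{-\beta}.$$
This proves (7).

**The regret.** Choose $N$ as the least integer with $A'N^{-\beta}\le1/(2m)$, so that $T\asymp N^\beta$. Combining (6), (7) and a union bound over episodes, the following has probability $\gtrsim L^{-\eta}$ given $\theta$: the agent idles in the first $L$ episodes, and $f(\tilde\theta_t)>\varepsilon$ in every episode that starts with exactly $N$ tours completed.

Intersect this event with that of Lemma 4.5. The probability remains $\gtrsim L^{-\eta}$, because $T\gtrsim N^2$ while $L^\eta\lesssim N^{3/4}$. On the intersection, for every $t>L$, inequality (1) gives $\sqrt{\tilde\phi}\le\sqrt\phi+2\sqrt{\ell/L}$. Thus $\kappa\tilde\phi\le\varepsilon$ for large $T$. The agent therefore never makes tour number $N+1$, and it idles at least $m-N\gtrsim T$ times.

Regret is nonnegative for all other parameters and histories, so
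$$\mathrm{BR}(T)\gtrsim\Pr(\mathcal E)\,L^{-\eta}\,\frac TL\gtrsim T\,N^{-\zeta-\eta(K+3)},\qquad\zeta=KJ+2+\frac{(d-J)(w-1)}2,$$
by (5). Finally,
$$\frac\zeta\beta=\frac{w-1}g+\frac{2J(K-w+1)+4}{(d+J)g}\le\frac{1+\xi}{\rho(C)},$$
since $K-w+1\le J$, $d+J\ge k$ and $g\ge\rho(C)$. Substituting $N\asymp T^{1/\beta}$ completes the proof. □

### 4.4 Sorted allocation

Mandel *et al.* [2016] attribute the inexactness of TCRL-Relaxed to its disregard of later clustering decisions. We now show that a sampler can disregard them and keep the square-root rate. Algorithm 1 evaluates $O(S^2)$ Bayes factors per action, as TCRL-Relaxed does. However, the candidate groups compete in a single choice, so that a state's own group offsets the attraction of a similar one.

**Algorithm 1** Sorted allocation, for one action

```
sort the states by decreasing number of observations, breaking ties by label
groups = {}
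for s in sorted order do
    give weight B(c_s, c_V) to each V in groups
    give weight 1 to opening a new group
    place s by one draw with probabilities proportional to these weights
return groups
```

**Theorem 4.10.** *Replace the clustering step of TCRL-Relaxed by Algorithm 1. Then $\mathrm{BR}(T)=\tilde O(\sqrt T)$ in every environment and under every clustering prior.*

*Proof.* The agent is cautious, since the weights sum to at least 1. Condition on the true partitions, assume $Z\le\ell$, and follow the choices that produce $C_a$.

Suppose $s$ is not the first state of its block. The group $U$ of earlier members has $|c_U|\ge|c_s|$. By Lemma 4.3(a), its weight is $\gtrsim e^{-D(c_s,c_U)}/\omega(c_s)$. By Lemma 4.3(b) and $\omega\le1$, every weight is $\lesssim1/\omega(c_s)$. So $s$ joins $U$ with probability $\gtrsim e^{-D(c_s,c_U)}$. By (2), these probabilities have product $\gtrsim e^{-Z}$ over all states and actions.

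The first state overall opens a group with probability 1. The first state of any later block $u$ does so with probability at least $1/\sum_v\Phi(\theta_{u,a},\theta_{v,a})$, where $v$ ranges over earlier blocks. Expand the product of these sums. Each term links every block but the first to an earlier block, and so describes a spanning tree. Whatever the sorted order, therefore,
$$Q\lesssim e^Z\prod_aY'_a,\qquad Y'_a=\sum_F\prod_{uv\in F}\Phi(\theta_{u,a},\theta_{v,a}),$$
where $F$ ranges over all trees spanning the blocks of $C_a$. Integrating out leaves gives $\mathbb EY'_a=\tilde O(1)$. By Lemma 4.4, $\mathbb E[Q^{1/2}\mathbf 1\{Z\le\ell\}]=\tilde O(1)$, and we conclude as in Theorem 4.8. □

The same proof allows the weights to be multiplied by factors bounded above and below, for instance to favor nearby states.

## 5 Example State Spaces

Table 1 applies Theorem 4.2 to several DAGs.

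| DAG | Prior | $\rho$ | Regret exponent |
|---|---|---|---|
| Star | own | $1$ | at most $1/2$ |
| Chain, $S\ge4$ | independent | $S/2$ | $1-2/S$ |
| Chain, $S\ge3$ | own | $S-1$ | $1-1/(S-1)$ |
| Worst on $S$ states | own | $(1+o(1))S^2/4$ | $1-(4+o(1))/S^2$ |

Table 1: Regret exponents of TCRL-Relaxed.

**Stars** Suppose state 1 is the only ancestor of each other state. A reachable partition consists of the block of state 1 and some singletons, each tested once against it. The refusal graph is a tree, so the square-root rate holds for any number of states.

**Chains** Suppose all earlier states are ancestors. For the partition into singletons, the refusal graph is complete and $\rho=S/2$. For $\{1\},\{2,\dots,S\}$, it has $S-1$ parallel edges. No partition is worse, because in a faithful run each state after the first meets at most one group from each other block, giving $g(W)\le(S-1)(|W|-1)$. For example, the DAG of the six-state RiverSwim domain has exponent $4/5$ under the algorithm's own prior and $2/3$ under the independent prior. These are worst cases over environments with that DAG.

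**Layers** Take state 1, then $x\ge1$ mutually incomparable states, then $y+1$ states descended from all of these. Put the $x$ states and the last state in one block, and the rest in another. The $x$ states remain separate groups until the last turn, which unites them. So this partition is reachable, with $x+xy+1$ refusals. The best choice of $x$ gives $\rho=\lfloor(S-1)^2/4\rfloor+1$.

Conversely, for any DAG, distinct refusals correspond to distinct pairs of states in different blocks. Hence $g(W)\le(1-1/|W|)S^2/2$, and $\rho\le S^2/4$.

Our example has two blocks, so Theorem 4.9 applies with $\xi\le3$ for every $k\ge2$. Thus, for each $S\ge3$ and each fixed $k\ge2$, the regret under the algorithm's own prior is $\tilde O(T^{1-4/S^2})$ in every environment, and $\Omega(T^{1-16/(S-1)^2})$ in some environment.

## 6 Discussion

Our results are consistent with the good empirical performance of TCRL-Relaxed. The lower bound comes from rare draws in which distinct clusters nearly coincide, and may take effect only at very large $T$. Exact posterior sampling faces the same draws and still has regret $\tilde O(\sqrt T)$, so the loss is due to the sampler.

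Tuning the prior probability of a merge does not help, since this multiplies all odds by a constant. Tempering them does. Suppose the odds $B$ are replaced by $\min\{B,B^\alpha\}$, with $0<\alpha\le1$. Then (4) holds with $Y_a^\alpha$ in place of $Y_a$. When $\alpha\rho\ge2$, the proof of Theorem 4.9 holds with $\alpha\beta$ in place of $\beta$. The exponent becomes $1-1/(\alpha\rho)$ in this range, and the square-root guarantee holds exactly when $\alpha\rho\le2$.

## 7 Conclusion

We showed that the Bayesian regret exponent of TCRL-Relaxed is governed by the fractional arboricity of its refusal graphs, with a threshold at two forests. We also showed that sorted allocation restores the square-root rate at the same worst-case computational cost.

Two limitations remain. First, our bounds match in the supremum over environments. For a fixed number of outcomes $k\ge K$, they determine the distance of the exponent from 1 only up to the factor $1+\xi$. Second, our upper bounds are not polynomial in the size of the problem, unlike the bound for exact sampling. It would be interesting to know whether a one-pass sampler can achieve that as well.

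## 8 Appendix

**Proof of Lemma 4.3.** Stirling's formula gives $j!\asymp\sqrt{j+1}\,(j/e)^j$ for all $j\ge0$, with $0^0=1$. Also $(n+d)!\asymp(n+1)^dn!$. Hence $M(c)\asymp\Lambda(c)\omega(c)$. Since $|c|+1\le\prod_o(c_o+1)\le(|c|+1)^k$, we have $(|c|+1)^{-d}\le\omega(c)\le1$. Therefore
$$B(c,c')\asymp e^{-D(c,c')}\frac{\omega(c+c')}{\omega(c)\omega(c')},$$
which gives (c). If $|c|\le|c'|$, then $\omega(c+c')\ge2^{-d-1/2}\omega(c')$, which gives (a). Finally, $M(c+c')\le\Lambda(c)M(c')$, so $B(c,c')\le\Lambda(c)/M(c)$, which gives (b). □

**Proof of Lemma 4.4.** Let $\hat p_j$ be the empirical distribution of $j$ independent draws from $p\in\Delta$. Theorem I.3 of Agrawal [2020] states that
$$\mathbb E\exp\big(\lambda j\,\mathrm{KL}(\hat p_j\|p)\big)\le(1-\lambda)^{-d}\qquad(0\le\lambda<1).$$
We pass to a maximum over $j$ using reversed martingales, as in Manole and Ramdas [2023]. Fix $n\ge1$, and for $n\le j\le5n/4$ let $G_j=\exp\big(\tfrac58n\,\mathrm{KL}(\hat p_j\|p)\big)$. Then $G_j\ge\exp\big(\tfrac12j\,\mathrm{KL}(\hat p_j\|p)\big)$. As a convex function of the reversed martingale $\hat p_j$, the sequence $G_j$ is a reversed submartingale. Doob's inequality in $L^{6/5}$ and the case $\lambda=3/4$ give
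$$\mathbb E\max_jG_j\le6\big(\mathbb EG_n^{6/5}\big)^{5/6}\le6\cdot4^d.$$
The integers up to $T$ are covered by $O(\log T)$ such ranges. The tapes are independent given $\theta$, so $\mathbb E[e^{Z/2}\mid\theta]\lesssim(\log T)^{S|\mathcal A|}$. □

**Proof of Lemma 4.7.** Let $j$ range over the powers of two in $[1,T]$. Take $\Phi(x,y)$ to be a large constant times
$$1+\ell^{k/2}\sum_j\frac{\mathbf 1\{j\,h(x,y)^2\le16\ell\}}{\max\{\omega(jx),\omega(jy)\}}.$$

We first bound $B$. By symmetry, assume $n=|c|\le|c'|$. If $n=0$, then $B=1$. If $D(c,c')>\ell$, then $B\lesssim1$ by Lemma 4.3(c). Otherwise, let $p,p',\bar p$ be the empirical distributions of $c,c',c+c'$. We have $D(c,c')=I(c,\bar p)+I(c',\bar p)$. By (1), consecutive members of the list $x,p,\bar p,p',y$ are within Hellinger distance $\sqrt{\ell/n}$.

Choose $j$ with $j\le n<2j$. Then $j\,h(x,y)^2\le16\ell$. For $z\in\{x,y\}$ and every $o$, we also have $\sqrt{jz_o}\le\sqrt{c_o}+4\sqrt\ell$, and so $jz_o+1\lesssim\ell(c_o+1)$. Hence $\omega(jz)\lesssim\ell^{k/2}\omega(c)$. Lemma 4.3(b) now gives $1+B\le\Phi(x,y)$.

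To integrate $\Phi$, fix $x$ and $j$. If $j\,h(x,y)^2\le16\ell$, then for every $o$,
$$|y_o-x_o|\le8\sqrt{\ell x_o/j}+16\ell/j\lesssim\ell\sqrt{jx_o+1}\,/j.$$
Choose $o^*$ with $x_{o^*}\ge1/k$. The measure $\mu$ has constant density in the other $d$ coordinates, so the set of such $y$ has measure
$$\lesssim\ell^dj^{-d}\prod_{o\ne o^*}\sqrt{jx_o+1}\lesssim\ell^d\,\omega(jx).$$
Summing over the $O(\log T)$ values of $j$ gives $\int\Phi(x,y)\,d\mu(y)\lesssim\ell^{k/2+d+1}$. □

## References

[Abeille and Lazaric, 2017] Marc Abeille and Alessandro Lazaric. Linear Thompson sampling revisited. In *AISTATS*, 2017.

[Agrawal, 2020] Rohit Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 2020. arXiv:1904.02291.

[Agrawal and Goyal, 2013] Shipra Agrawal and Navin Goyal. Further optimal regret bounds for Thompson sampling. In *AISTATS*, 2013.

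[Asmuth *et al.*, 2009] John Asmuth, Lihong Li, Michael L. Littman, Ali Nouri, and David Wingate. A Bayesian sampling approach to exploration in reinforcement learning. In *UAI*, 2009.

[Honda and Takemura, 2014] Junya Honda and Akimichi Takemura. Optimality of Thompson sampling for Gaussian bandits depends on priors. In *AISTATS*, 2014.

[Leffler *et al.*, 2007] Bethany R. Leffler, Michael L. Littman, and Timothy Edmunds. Efficient reinforcement learning with relocatable action models. In *AAAI*, 2007.

[Lindley, 1957] Dennis V. Lindley. A statistical paradox. *Biometrika*, 44, 1957.

[Liu, 1996] Jun S. Liu. Nonparametric hierarchical Bayes via sequential imputations. *Annals of Statistics*, 24, 1996.

[Liu and Li, 2016] Che-Yu Liu and Lihong Li. On the prior sensitivity of Thompson sampling. In *ALT*, 2016.

[Lu and Van Roy, 2017] Xiuyuan Lu and Benjamin Van Roy. Ensemble sampling. In *NIPS*, 2017.

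[MacEachern *et al.*, 1999] Steven N. MacEachern, Merlise Clyde, and Jun S. Liu. Sequential importance sampling for nonparametric Bayes models: The next generation. *Canadian Journal of Statistics*, 27, 1999.

[Mandel *et al.*, 2016] Travis Mandel, Yun-En Liu, Emma Brunskill, and Zoran Popović. Efficient Bayesian clustering for reinforcement learning. In *IJCAI*, 2016.

[Manole and Ramdas, 2023] Tudor Manole and Aaditya Ramdas. Martingale methods for sequential estimation of convex functionals and divergences. *IEEE Transactions on Information Theory*, 2023.

[Mazumdar *et al.*, 2020] Eric Mazumdar, Aldo Pacchiano, Yi-An Ma, Michael I. Jordan, and Peter L. Bartlett. On approximate Thompson sampling with Langevin algorithms. In *ICML*, 2020.

[Nash-Williams, 1964] C. St. J. A. Nash-Williams. Decomposition of finite graphs into forests. *Journal of the London Mathematical Society*, 39, 1964.

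[Osband *et al.*, 2013] Ian Osband, Daniel Russo, and Benjamin Van Roy. (More) efficient reinforcement learning via posterior sampling. In *NIPS*, 2013.

[Phan *et al.*, 2019] My Phan, Yasin Abbasi-Yadkori, and Justin Domke. Thompson sampling with approximate inference. In *NeurIPS*, 2019. arXiv:1908.04970.

[Strens, 2000] Malcolm Strens. A Bayesian framework for reinforcement learning. In *ICML*, 2000.

[Thompson, 1933] William R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 25, 1933.

[Wang and Dunson, 2011] Lianming Wang and David B. Dunson. Fast Bayesian inference in Dirichlet process mixture models. *Journal of Computational and Graphical Statistics*, 20, 2011.

[Zhang and Combes, 2021] Raymond Zhang and Richard Combes. On the suboptimality of Thompson sampling in high dimensions. In *NeurIPS*, 2021. arXiv:2102.05502.
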